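# Projection-free Online Learning via Half-Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Kale (2012) showed that one linear optimization per round suffices for sublinear regret in online convex optimization, for stochastic or adversarial costs, smooth or not. We give a short proof of their whole theorem. A linear optimization encloses the domain in a half-ball. We run gradient descent on these half-balls and play a running average of their centers. The analysis rests on two expansions of a squared norm, and uses no regularized leader, smoothing, uniform convergence or inner loop. The bounds are dimension-free, and are $O(\sqrt T)$ with high probability in both stochastic settings.

## 1. Introduction

Online Gradient Descent (Zinkevich, 2003) projects onto the decision set in every round. On sets such as trace norm balls and flow polytopes, minimizing a linear function is far cheaper than projecting. The main theorem of Hazan & Kale (2012, Theorem 1.1) says that one such minimization per round is enough. Their regret bounds are $\tilde O(\sqrt T)$ for smooth stochastic costs, $\tilde O(T^{2/3})$ for non-smooth stochastic costs, and $O(T^{3/4})$ for adversarial costs, all with sparse iterates. We give a new proof of that theorem, in the following stronger form.

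**Theorem 1.1.** *One algorithm scheme, using a single linear optimization over the domain in each round, achieves the regret bounds below. The stochastic bounds hold with probability at least $1-\delta$, for any $\delta\in(0,1/2]$.*

| | Stochastic | Adversarial |
|---|---|---|
| *Smooth costs* | $O(\sqrt{T\log(1/\delta)})$ | $O(T^{3/4})$ |
| *Non-smooth costs* | $O(\sqrt{T\log(1/\delta)})$ | $O(T^{3/4})$ |

*The point played in round $t$ is the mean of an explicit distribution on at most $t$ boundary points. A sample from this distribution can be maintained with one coin toss per round.*

The proof has three useful features.

**One argument for all settings.** Every entry of the table follows in a few lines from two deterministic inequalities (Theorem 3.1). Beyond elementary convexity we use only Azuma's inequality.

**No moving optimum.** The proof never considers the minimizer of the costs seen so far, so it does not have to show that this minimizer is stable or that the algorithm keeps up with it.

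**No horizon or dimension.** The algorithm does not know $T$, and the dimension appears in none of the bounds.

### 1.1. Discussion of Main Result

Suppose that $v$ minimizes $y\mapsto d\cdot y$ over a domain $\mathcal K$ of diameter at most $D$. Then $\mathcal K$ lies in the half-ball

$$\{y:\ d\cdot(y-v)\ge0,\ \ \|y-v\|\le D\}.$$

Projecting onto a half-ball takes a few vector operations. For the analysis of gradient descent it is as good as projecting onto $\mathcal K$, except that the resulting point may be infeasible.

We therefore keep two running averages: an average $z$ of the projected points, and a feasible average $x$ of the centers. We choose $d=x-z$. The two inequalities defining the half-ball then say that each new error $v-y$ is bounded and has nonpositive inner product with the current error $x-z$. Hence the errors average out at least as fast as independent noise would.

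With averaging weight $\gamma$, this gives $\|x-z\|\le D\sqrt\gamma$. Against an adversary, the same averaging slows gradient descent, whose regret becomes of order $\sqrt{T/\gamma}$. Balancing this against $T\sqrt\gamma$ explains the rate $T^{3/4}$.

The theorem asserts that a suitable scheme exists, and our scheme is not the original Online Frank-Wolfe algorithm. It has the same update for the played point but a different linear objective. Hazan and Kale also observe, outside their theorem, that stochastic costs require no parameter tuning. The appendix addresses this point and is not used in the proof.

### 1.2. Related Work

Hazan & Kale (2012) show by induction that Frank-Wolfe steps track the minimizer of the average cost. They then add uniform convergence for stochastic costs, smoothing for non-smooth stochastic costs, and regularization with the Be-The-Leader lemma for adversarial costs. Hazan (2016) streamlines the adversarial case along the same lines.

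The simplest adversarial analyses we know of are the following two.

- Weibel et al. (2026a) use a potential that couples Online Frank-Wolfe to Follow-The-Regularized-Leader. Its one-step inequality is a sum-of-squares certificate found by semidefinite programming. Their constants, $1.76$ for a known horizon and $2.20$ otherwise, are better than our $5$.
- Aggarwal (2026) uses gradient descent with approximate projections. This requires an inner Frank-Wolfe loop with a stopping test, blocks of rounds, and two interleaved learners to respect the limit of one call per round.

Both treat only the adversarial column, and our proof needs none of these devices. Among dimension-free adversarial bounds, the exponent $3/4$ is optimal (Aggarwal, 2026; Sinha, 2026; Weibel et al., 2026b).

Two lines of work are closest to our method. Garber & Kretzu (2022), following Kakade et al. (2009) and Garber (2017), run gradient descent on infeasible points and play nearby feasible ones. They compute these pairs by nested loops, amortized over blocks. For offline non-smooth optimization, Asgari & Neely (2022) use the accumulated difference of a feasible and an infeasible sequence as the linear objective, as we do. In their method this difference also enters the gradient step as a Lagrange multiplier. Giang-Tran & Shafiee (2026) give an anytime stochastic version, from which $O(\sqrt T)$ expected stochastic regret follows, so we do not claim that rate as new. Our contribution is the half-ball step. It replaces both the inner loops and the multiplier, and lets regret and feasibility be bounded separately.

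The remaining ingredients are known. Projecting onto a halfspace that contains the domain appears in Fukushima (1986). The two computations in Theorem 3.1 are variants of those of Blackwell (1956) and Zinkevich (2003). The first step in the proof of Theorem 4.1 is the anytime online-to-batch inequality of Cutkosky (2019). The sampling rule is that of Hazan and Kale.

## 2. Preliminaries

**Online convex optimization.** The domain $\mathcal K\subset\mathbb R^n$ is convex and compact, with Euclidean diameter at most $D$. In round $t$ the learner plays $x_t\in\mathcal K$ and then sees a convex $L$-Lipschitz cost $f_t$, for which it can compute subgradients of norm at most $L$. For adversarial costs, the regret is

$$\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^T f_t(u).$$

For stochastic costs, the $f_t$ are i.i.d. with mean $f^*$. Let $x^*$ minimize $f^*$ over $\mathcal K$, and put $\Delta_t=f^*(x_t)-f^*(x^*)$. The regret is then $\sum_{t\le T}\Delta_t$.

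**Smoothness.** A convex cost is $\beta$-smooth if $f(y)\le f(x)+\nabla f(x)\cdot(y-x)+\beta\|y-x\|^2$ on $\mathcal K$. We use the standard equivalent form $\|\nabla f(x)-\nabla f(y)\|\le2\beta\|x-y\|$. If $\mathcal K$ has empty interior, we work in its affine hull.

**Where costs are evaluated.** In the non-smooth stochastic setting, the costs are taken to be convex and $L$-Lipschitz on all points within distance $D$ of $\mathcal K$. The smoothing of Hazan & Kale (2012, Sections 2 and 4.1.2) requires this up to distance $\sqrt n D$. In the other settings we use costs only on $\mathcal K$.

**Half-balls.** Given $d\in\mathbb R^n$ and $v\in\arg\min_{u\in\mathcal K}d\cdot u$, let

$$H(d,v)=\{y:\ d\cdot(y-v)\ge0,\ \ \|y-v\|\le D\}\ \supseteq\ \mathcal K.$$

Let $\Pi_{d,v}$ project first onto the halfspace and then onto the ball:

$$r=y-v-\frac{\min\{0,\ d\cdot(y-v)\}}{\|d\|^2}\,d,\qquad \Pi_{d,v}(y)=v+\frac{r}{\max\{1,\|r\|/D\}},$$

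where $r=y-v$ if $d=0$. The second step only rescales $r$, so it stays in the halfspace. Both steps are projections onto convex sets containing $\mathcal K$. Therefore

$$\Pi_{d,v}(y)\in H(d,v),\qquad \|\Pi_{d,v}(y)-u\|\le\|y-u\|\quad\text{for all }u\in\mathcal K.\tag{1}$$

**Azuma's inequality** (Azuma, 1967). If $X_1,\dots,X_T$ are martingale differences with $|X_s|\le b_s$ for constants $b_s$, then with probability at least $1-\delta$ we have $\sum_sX_s\le\sqrt{2\log(1/\delta)\sum_sb_s^2}$.

## 3. Algorithm and Analysis

### 3.1. Algorithm

The setting determines an exponent $a$, the point $w_t$ from which the gradient step starts, and the point at which the subgradient is taken.

| Setting | $a$ | $w_t$ | $g_t$ is a subgradient of $f_t$ at |
|---|---|---|---|
| Stochastic, smooth | $1$ | $y_t$ | $x_t$ (the gradient) |
| Stochastic, non-smooth | $1$ | $y_t$ | $y_t$ |
| Adversarial | $1/2$ | $z_t$ | $x_t$ |

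---
**Algorithm 1** Half-Ball Descent

---
Let $\gamma_t=t^{-a}$ and $\eta_t=(D/L)\,t^{-a/2}$. Let $v_1$ minimize any nonzero linear function over $\mathcal K$, and set $x_1=y_1=z_1=v_1$.

For $t=1,2,\dots$:

1. Play $x_t$, observe $f_t$, and compute $g_t$.
2. Set $d_t=x_t-z_t$ and find $v_{t+1}\in\arg\min_{u\in\mathcal K}d_t\cdot u$. If $d_t=0$, take $v_{t+1}=v_t$.
3. Set $y_{t+1}=\Pi_{d_t,v_{t+1}}(w_t-\eta_tg_t)$.
4. Set $x_{t+1}=(1-\gamma_{t+1})x_t+\gamma_{t+1}v_{t+1}$ and $z_{t+1}=(1-\gamma_{t+1})z_t+\gamma_{t+1}y_{t+1}$.

---

**Oracle calls and sparsity.** We charge the computation of $v_t$ to round $t$, so each round uses at most one linear optimization. Each $v_t$ minimizes a nonzero linear function and is thus a boundary point. Since $\gamma_1=1$, step 4 expresses $x_t$ as the convex combination

$$x_t=\sum_{s=1}^t\Big(\gamma_s\prod_{j=s+1}^t(1-\gamma_j)\Big)v_s .$$

In particular, $x_t\in\mathcal K$. To maintain a sample with these weights, replace the stored point by $v_t$ with probability $\gamma_t$ in round $t$. It remains to prove the regret bounds.

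### 3.2. Analysis

**Theorem 3.1.** *For any vectors $g_1,g_2,\dots$ of norm at most $L$, any $t\ge1$ and any $u\in\mathcal K$, Algorithm 1 satisfies*

$$\|x_t-z_t\|\le D\,t^{-a/2}\tag{2}$$

*and*

$$\sum_{s=1}^tg_s\cdot(w_s-u)\le\begin{cases}3LD\sqrt t&\text{if }a=1,\ w_s=y_s,\\[2pt] \tfrac72LD\,t^{3/4}&\text{if }a=\tfrac12,\ w_s=z_s.\end{cases}\tag{3}$$

*Proof.* For (2), we show $\|d_t\|^2\le\gamma_tD^2$ by induction, starting from $d_1=0$. Writing $\gamma=\gamma_{t+1}$, we have

$$d_{t+1}=(1-\gamma)d_t+\gamma(v_{t+1}-y_{t+1}).$$

Since $y_{t+1}\in H(d_t,v_{t+1})$, the vector $v_{t+1}-y_{t+1}$ has norm at most $D$ and nonpositive inner product with $d_t$. Also $(1-\gamma)\gamma_t\le\gamma$, which is a rearrangement of $(t+1)^a\le t^a+1$. Hence

$$\|d_{t+1}\|^2\le(1-\gamma)^2\gamma_tD^2+\gamma^2D^2\le(1-\gamma)\gamma D^2+\gamma^2D^2=\gamma D^2 .$$

For (3), note that $w_{s+1}=(1-\lambda_s)w_s+\lambda_sy_{s+1}$, with $\lambda_s=1$ in the first case and $\lambda_s=\gamma_{s+1}$ in the second. Let $R_s=\|w_s-u\|^2$. Each $y_j$ is within distance $D$ of $v_j\in\mathcal K$, and $w_s$ is a convex combination of the $y_j$, so $R_s\le4D^2$. By convexity of the squared norm and (1),

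$$R_{s+1}\le(1-\lambda_s)R_s+\lambda_s\|w_s-\eta_sg_s-u\|^2=R_s-2\lambda_s\eta_s\,g_s\cdot(w_s-u)+\lambda_s\eta_s^2\|g_s\|^2 .$$

Divide by $2\lambda_s\eta_s$ and sum. Since $\lambda_s\eta_s$ is nonincreasing and $0\le R_s\le4D^2$,

$$\sum_{s=1}^tg_s\cdot(w_s-u)\le\sum_{s=1}^t\left(\frac{R_s-R_{s+1}}{2\lambda_s\eta_s}+\frac{\eta_s\|g_s\|^2}2\right)\le\frac{2D^2}{\lambda_t\eta_t}+\frac{LD}2\sum_{s=1}^ts^{-a/2}.$$

The right side is at most $(2+1)LD\sqrt t$ in the first case, and at most $(2\sqrt2+\frac23)LD\,t^{3/4}\le\frac72LD\,t^{3/4}$ in the second. $\square$

## 4. Regret Bounds

### 4.1. Stochastic Costs

Here $\gamma_t=1/t$, so $x_t=\frac1t\sum_{s\le t}v_s$ and $z_t=\frac1t\sum_{s\le t}y_s$.

Let $\bar g_s=\mathbf E[g_s\mid f_1,\dots,f_{s-1}]$. The points $x_s$ and $y_s$ are determined by $f_1,\dots,f_{s-1}$. Taking conditional expectations in the subgradient inequality shows that $\bar g_s$ is a subgradient of $f^*$ at the point where $g_s$ was taken, and $\|\bar g_s\|\le L$. The variables $\xi_s=(\bar g_s-g_s)\cdot(y_s-x^*)$ are martingale differences with $|\xi_s|\le4LD$. With $M_t=\sum_{s\le t}\xi_s$, inequality (3) becomes

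$$\sum_{s=1}^t\bar g_s\cdot(y_s-x^*)\le3LD\sqrt t+M_t.\tag{4}$$

The noise will enter the regret through $\sum_{t\le T}M_t/t=\sum_{s\le T}c_s\xi_s$, where $c_s=\sum_{t=s}^T1/t$. We have

$$\sum_{s=1}^Tc_s^2=\sum_{t,t'\le T}\frac{\min(t,t')}{tt'}=\sum_{t,t'\le T}\frac1{\max(t,t')}\le2T.$$

So by Azuma's inequality, with probability at least $1-\delta$,

$$\sum_{t=1}^T\frac{M_t}t\le8LD\sqrt{T\log(1/\delta)}.\tag{5}$$

#### 4.1.1. Smooth Stochastic Costs

**Theorem 4.1.** *For $\beta$-smooth stochastic costs, with probability at least $1-\delta$ the regret of Algorithm 1 is at most*

$$8(LD+\beta D^2)\sqrt T+8LD\sqrt{T\log(1/\delta)}.$$

*Proof.* Here $\bar g_s=\nabla f^*(x_s)$. Apply convexity at $x_s$, once towards $x_{s-1}$ and once towards $x^*$ (terms with the factor $s-1$ are absent when $s=1$):

$$s\Delta_s-(s-1)\Delta_{s-1}\le\bar g_s\cdot\big((s-1)(x_s-x_{s-1})+x_s-x^*\big)=\bar g_s\cdot(v_s-x^*).$$

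Thus $t\Delta_t\le\sum_{s\le t}\bar g_s\cdot(v_s-x^*)$, and it remains to replace $v_s$ by $y_s$.

The partial sums $\sum_{j\le s}(v_j-y_j)=s\,d_s$ have norm at most $D\sqrt s$ by (2). Smoothness gives $\|\bar g_s-\bar g_{s+1}\|\le2\beta\|x_s-x_{s+1}\|\le2\beta D/(s+1)$. Summing by parts,

$$\sum_{s=1}^t\bar g_s\cdot(v_s-y_s)=\bar g_t\cdot t\,d_t+\sum_{s=1}^{t-1}(\bar g_s-\bar g_{s+1})\cdot s\,d_s\le LD\sqrt t+4\beta D^2\sqrt t.$$

Adding (4) and dividing by $t$ gives $\Delta_t\le4(LD+\beta D^2)/\sqrt t+M_t/t$. Sum over $t$ and apply (5). $\square$

#### 4.1.2. Non-smooth Stochastic Costs

**Theorem 4.2.** *For non-smooth stochastic costs, with probability at least $1-\delta$ the regret of Algorithm 1 is at most*

$$8LD\sqrt T+8LD\sqrt{T\log(1/\delta)}.$$

*Proof.* Here $\bar g_s$ is a subgradient of $f^*$ at $y_s$. By the Lipschitz property and Jensen's inequality, followed by (2) and (4),

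$$\Delta_t\le L\|x_t-z_t\|+\frac1t\sum_{s=1}^t\big(f^*(y_s)-f^*(x^*)\big)\le\frac{4LD}{\sqrt t}+\frac{M_t}t .$$

Sum over $t$ and apply (5). $\square$

### 4.2. Adversarial Cost Functions

**Theorem 4.3.** *For any sequence of costs, smooth or not and possibly chosen adaptively, the regret of Algorithm 1 is at most $5LD\,T^{3/4}$.*

*Proof.* Here $g_t$ is a subgradient of $f_t$ at $x_t$. For any $u\in\mathcal K$, inequalities (3) and (2) give

$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le\sum_{t=1}^Tg_t\cdot(z_t-u)+L\sum_{t=1}^T\|x_t-z_t\|\le\Big(\frac72+\frac43\Big)LD\,T^{3/4}.\qquad\square$$

This completes the proof of Theorem 1.1.

## 5. Conclusions and Open Problems

The theorem of Hazan and Kale follows from two properties of the half-ball that a linear optimization provides. It contains the domain, which gives low regret. It also lies on the correct side of its center, which keeps the averaged iterates close to feasible points.

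Like the original proof, ours evaluates non-smooth stochastic costs outside the domain. We do not know whether $O(\sqrt T)$ regret is possible in that setting with one linear optimization and one subgradient, taken at the played point, per round.

## Appendix: Removing the Parameters

In the stochastic settings, the algorithms of Hazan and Kale use only $D$ and $n$ for non-smooth costs, and no parameter for smooth costs. We record that no more than this is needed.

**Removing $L$.** In $\eta_t$, replace $L$ by $\max_{s\le t}\|g_s\|$. While this maximum is zero, set $\eta_tg_t=0$; such rounds contribute nothing to (3). Afterwards, $\eta_t$ is nonincreasing, $1/\eta_t\le(L/D)t^{a/2}$ and $\eta_t\|g_t\|^2\le LD\,t^{-a/2}$. The proof used nothing else about $\eta_t$, so all our bounds hold with $D$ as the only input.

**Removing $D$ for smooth stochastic costs.** Here one can use a recursive gradient estimate, as in Xie et al. (2020). Keep $x_t=\frac1t\sum_{s\le t}v_s$, but let $v_{t+1}$ minimize $e_t\cdot u$ over $\mathcal K$, where

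$$e_t=\frac1t\sum_{s=1}^t\big(s\nabla f_s(x_s)-(s-1)\nabla f_s(x_{s-1})\big).$$

Each summand has norm at most $C=L+2\beta D$, and the conditional means of the summands telescope to $t\nabla f^*(x_t)$. A Euclidean martingale with $N_0=0$ and increments of norm at most $b$ satisfies $\Pr[\|N_t\|\ge r]\le2e^{-r^2/(2tb^2)}$ (Pinelis, 1994, Theorem 3.5). So with probability at least $1-\delta$, for all $t\le T$,

$$\epsilon_t:=\|e_t-\nabla f^*(x_t)\|\le2C\sqrt{2\log(2T/\delta)/t}.$$

The choice of $v_{t+1}$ and convexity give $\nabla f^*(x_t)\cdot(v_{t+1}-x_t)\le D\epsilon_t-\Delta_t$. Smoothness then gives

$$(t+1)\Delta_{t+1}\le t\Delta_t+D\epsilon_t+\beta D^2/(t+1).$$

Since $\Delta_1\le LD$, we get $\Delta_t=O(CD\sqrt{\log(2T/\delta)/t})$, and the regret is $O(CD\sqrt{T\log(2T/\delta)})$.

## References

Aggarwal, V. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.

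Asgari, K. and Neely, M. J. Projection-free non-smooth convex programming. arXiv:2208.05127, 2022.

Azuma, K. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19, 1967.

Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6, 1956.

Cutkosky, A. Anytime online-to-batch conversions, optimism, and acceleration. arXiv:1903.00974, 2019.

Fukushima, M. A relaxed projection method for variational inequalities. *Math. Programming*, 35, 1986.

Garber, D. Efficient online linear optimization with approximation algorithms. In *NIPS*, 2017.

Garber, D. and Kretzu, B. New projection-free algorithms for online convex optimization with adaptive regret guarantees. In *COLT*, 2022.

Giang-Tran, K.-H. and Shafiee, S. Projection-free algorithms for nonsmooth stochastic convex-concave saddle-point problems. arXiv:2609.35275, 2026.

Hazan, E. Introduction to online convex optimization. *Foundations and Trends in Optimization*, 2, 2016.

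Hazan, E. and Kale, S. Projection-free online learning. In *ICML*, 2012. arXiv:1206.4657.

Kakade, S. M., Kalai, A. T., and Ligett, K. Playing games with approximation algorithms. *SIAM J. Comput.*, 39, 2009.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

Sinha, M. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.

Weibel, J., Gaillard, P., Koolen, W. M., and Taylor, A. Optimized projection-free algorithms for online learning: construction and worst-case analysis. In *AISTATS*, 2026a. arXiv:2506.05855.

Weibel, J., Gaillard, P., Koolen, W. M., and Taylor, A. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026b.

Xie, J., Shen, Z., Zhang, C., Wang, B., and Qian, H. Efficient projection-free online methods with stochastic recursive gradient. In *AAAI*, 2020.

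Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
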